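\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Htwo}{{\mathcal{H}_2}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\Hh}{\widehat{H}_r}
\newcommand{\Rr}{\mathcal{R}_r^+}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Span}{Span}

\title{A Short Proof of the Projected $\Htwo$ Limit Theorem\\ Using Density of Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large linear dynamical systems are routinely replaced by small ones,
and the $\Htwo$ norm is a standard measure of the resulting error.
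The Projected $\Htwo$ method of Hokanson and Magruder builds such a reduced order model
from samples of the transfer function by solving a sequence of projected least squares problems.
Their main theorem concerns stationary points of these problems
that converge to a model of order $r$ with $r$ distinct poles.
It states that the limit satisfies the Meier-Luenberger conditions,
provided the nested sample sets accumulate at the mirror image of every pole.
Here we give a short proof that uses neither subspace angles nor Gram matrices:
the projected residuals converge in norm to the true residual,
and their double zeros survive in the limit.
The proof needs only one accumulation point, anywhere in the open right half plane.
As in the original theorem, convergence of the iterates is assumed.
We also give a short proof of their subspace angle estimate,
with an explicit constant and with two samples near each mirrored pole instead of three.
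\end{abstract}

\section{Introduction}
Model reduction seeks a small dynamical system that responds to inputs nearly as a given large one does.
A stable, linear, time-invariant system with one input and one output
is described by its transfer function $H$.
We take $H$ in the Hardy space $\Htwo$ of the open right half plane $\C_+$, with inner product
\begin{equation}
	\langle F,G\rangle := \frac{1}{2\pi}\int_{-\infty}^{\infty}
	\ol{F(\iu\omega)}\,G(\iu\omega)\,\mathrm{d}\omega
\end{equation}
and norm $\|\cdot\|$.
The $\Htwo$-optimal model reduction problem is to minimize $\|H-H_r\|$
over stable reduced order models $H_r$ of order at most $r$.

The \emph{Projected $\Htwo$} method of Hokanson and Magruder~\cite{HM20}
approaches this problem through the kernels
$v[\mu](z):=(z+\ol{\mu})^{-1}$, $\mu\in\C_+$,
which satisfy $\langle v[\mu],F\rangle=F(\mu)$.
For a vector $\bmu$ of points in $\C_+$,
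let $\mathcal{V}(\bmu)$ be the span of their kernels
and let $P(\bmu)$ be the orthogonal projector onto $\mathcal{V}(\bmu)$.
Step $\ell$ of the method computes a stationary point $\Hh^\ell$ of the \emph{projected problem}
\begin{equation}\label{eq:proj}
	\min_{H_r}\ \|P(\bmu^\ell)[H-H_r]\|^2,
\end{equation}
which involves $H$ only through its values at the entries of $\bmu^\ell$.
An outer loop then appends further points.
Thus the vectors $\bmu^\ell$ are \emph{nested}:
each entry of $\bmu^\ell$ is an entry of $\bmu^{\ell+1}$.
We call the set of all their entries the \emph{interpolation points}.

The main theorem of~\cite{HM20} says that a limit of the iterates $\Hh^\ell$
satisfies the first order conditions of the unprojected problem,
provided it has $r$ distinct poles and the interpolation points accumulate at the mirror image of each one.
Its proof estimates how well $\mathcal{V}(\bmu^\ell)$ approximates the tangent space at the limit.
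Our proof starts from the observation that, under the same hypothesis,
these subspaces eventually approximate every element of $\Htwo$.

\begin{lemma}\label{lem:dense}
	Suppose the vectors $\bmu^\ell$ are nested
	and the interpolation points have an accumulation point in $\C_+$.
	If $F_\ell\to F$ in $\Htwo$, then $P(\bmu^\ell)F_\ell\to F$ in $\Htwo$.
\end{lemma}
\begin{proof}
A function orthogonal to every $\mathcal{V}(\bmu^\ell)$ vanishes at every interpolation point,
so it is zero by the identity theorem.
The increasing subspaces $\mathcal{V}(\bmu^\ell)$ therefore have dense union,
and the distance $\|P(\bmu^\ell)F-F\|$ from $F$ to $\mathcal{V}(\bmu^\ell)$ tends to zero. Hence
\[
	\|P(\bmu^\ell)F_\ell-F\|\le\|F_\ell-F\|+\|P(\bmu^\ell)F-F\|\to0. \qedhere
\]
\end{proof}

Stationarity says that the projected residual has double zeros at the mirrored poles of the iterate.
By Lemma~\ref{lem:dense} the projected residuals converge to the true residual.
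What remains is to follow their zeros to the limit, which we do in section~\ref{sec:outer}.

\subsection{Reduced Order Models}
Write $\C_-$ for the open left half plane.
Our reduced order models are the elements of
\begin{equation}
	\Rr:=\left\{\frac pq:\ p,q\in\C[z],\ \deg p<\deg q\le r,\ \text{all roots of $q$ lie in $\C_-$}\right\}.
\end{equation}
These are exactly the rational functions in $\Htwo$ of degree at most $r$.
In particular, every pole of a rational function in $\Htwo$ lies in $\C_-$.

\subsection{Advantages}
The first advantage of this approach is its length.
The whole proof consists of Lemma~\ref{lem:dense},
a compactness argument for polynomial coefficients (Lemma~\ref{lem:poles}),
and a passage to the limit.
It uses no result of~\cite{HM20}.
Beyond basic properties of $\Htwo$, it needs only
the identity theorem and the theorems of Weierstrass and Hurwitz.

The second advantage is a weaker hypothesis.
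The interpolation points need not approach the mirrored poles;
one accumulation point in $\C_+$ is enough (Theorem~\ref{thm:main}).
Consequently, when the iterates converge to a model with $r$ distinct poles
and each step samples a new mirrored pole,
it does not matter which pole is selected (Corollary~\ref{cor:select}).
Like the original theorem, these results assume that the iterates converge,
and they give first order conditions only.

\section{Properties of the $\Htwo$ Hilbert Space}
We first record the two standard facts about $\Htwo$ that the proof uses;
see~\cite[Chap.~8]{Hof62} for background.

\subsection{Convergence of Point Values}
As $\|v[\mu]\|^2=(2\Real\mu)^{-1}$,
the Cauchy--Schwarz inequality gives $|F(\mu)|\le(2\Real\mu)^{-1/2}\|F\|$.
Convergence in $\Htwo$ thus implies locally uniform convergence on $\C_+$.
By Weierstrass's theorem, the derivatives then converge locally uniformly as well.
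Therefore, if $F_\ell\to F$ in $\Htwo$ and $\nu_\ell\to\nu\in\C_+$, then
\begin{equation}\label{eq:values}
	F_\ell(\nu_\ell)\to F(\nu)
	\qquad\text{and}\qquad
	F_\ell'(\nu_\ell)\to F'(\nu).
\end{equation}

\subsection{Optimality Conditions as Double Zeros}
Given a vector $\blam$ of points in $\C_-$,
let $Q(\blam)$ be the orthogonal projector onto
\begin{equation}
	\mathcal{T}(\blam):=\Span\left\{(z-\lambda_k)^{-1},\ (z-\lambda_k)^{-2}\right\}_k
	=\Span\left\{v[-\ol{\lambda_k}],\ v[-\ol{\lambda_k}]'\right\}_k.
\end{equation}
Differentiating $\langle v[\mu],F\rangle=F(\mu)$ in $\mu$ under the integral sign
gives $\langle v[\mu]',F\rangle=F'(\mu)$. Hence
\begin{equation}\label{eq:zeros}
	Q(\blam)F=0
	\quad\Longleftrightarrow\quad
	F(-\ol{\lambda_k})=F'(-\ol{\lambda_k})=0\ \text{ for all $k$}.
\end{equation}
For a model $H_r\in\Rr$ with $r$ distinct poles $\blam$,
the first order conditions for minimizing $\|H-H_r\|$ are $Q(\blam)[H-H_r]=0$.
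Written as on the right of~\eqref{eq:zeros},
they are the \emph{Meier-Luenberger conditions}~\cite{ML67,GAB08}.
The corresponding condition for the projected problem~\eqref{eq:proj} is
\begin{equation}\label{eq:stat}
	Q(\blam^\ell)P(\bmu^\ell)[H-\Hh^\ell]=0,
	\qquad\text{where $\blam^\ell$ lists the poles of $\Hh^\ell$}.
\end{equation}
This is an explicit hypothesis of the theorem in~\cite{HM20},
and it is what we mean by \emph{stationary}.

\section{Existing Results}\label{sec:existing}
The closest earlier work is~\cite{HM20} itself,
which contains the only proof of the theorem that we know.
In this section we summarize that proof and then credit the classical ideas used in ours.

\subsection{The Subspace Angle Proof}\label{sec:existing:hm}
The theorem in question is~\cite[Thm.~5.1]{HM20}.
It starts from $H\in\Htwo$ and at least $2r$ points of $\C_+$,
and appends points at each step so that all remain distinct.
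Each $\Hh^\ell$ is a local minimizer of~\eqref{eq:proj} over $\Rr$ satisfying~\eqref{eq:stat}.
The iterates are assumed to converge in $\Htwo$ to a function $\Hh$ with $r$ distinct poles $\blam$,
and every $-\ol{\lambda_k}$ is assumed to be a limit point of the appended points.
The conclusion is $Q(\blam)[H-\Hh]=0$.

The original proof bounds $\|Q(\blam)[H-\Hh]\|$ by three terms.
One is the error $\|\Hh-\Hh^\ell\|$.
The other two involve the angles that $\mathcal{T}(\blam)$ makes
with $\mathcal{V}(\bmu^\ell)$ and with $\mathcal{T}(\blam^\ell)$.
These are controlled by~\cite[Thm.~4.2]{HM20} and five lemmas,
mostly through explicit Schur complements of Gram matrices of order up to four.
We keep their formulation of stationarity, and like them we need the poles to converge.
Both angle estimates disappear.

\subsection{Classical Ingredients}
None of our tools is new.
The density argument in Lemma~\ref{lem:dense} belongs to the theory of
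rational approximation with prescribed poles~\cite{Wal60}.
Normalizing coefficients, as in Lemma~\ref{lem:poles},
is the usual device for proving that best rational approximants exist~\cite[Chap.~5]{Che66};
see~\cite{TG85} for the relations between different notions of convergence of rational functions.
Passing stationarity from discretized problems to their limit is a familiar pattern in optimization~\cite{Pol93}.
Finally, the appendix maps one space of rational functions onto another by multiplication,
a finite-dimensional instance of a multiplier between model spaces~\cite{Cro94,FHR18}.
Distances between the orthogonal complements of spans of kernels are also studied in~\cite{ACV20}.
Our contribution is to apply these tools to the Projected $\Htwo$ iteration.

\section{Outer Loop: Passing to the Limit}\label{sec:outer}
We now state the main theorem under the hypotheses that our proof uses.

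\begin{theorem}\label{thm:main}
	Let $H\in\Htwo$ and let $r$ be a positive integer.
	Suppose the vectors $\bmu^\ell$ are nested
	and the interpolation points have an accumulation point in $\C_+$.
	Suppose $\Hh^\ell\in\Rr$ satisfies~\eqref{eq:stat} for each $\ell$
	and $\Hh^\ell\to\Hh$ in $\Htwo$.
	Then $\Hh$ is rational, and at each of its poles $\lambda$,
	\begin{equation}\label{eq:ML}
		H(-\ol\lambda)=\Hh(-\ol\lambda)
		\qquad\text{and}\qquad
		H'(-\ol\lambda)=\Hh'(-\ol\lambda).
	\end{equation}
	In particular, if $\Hh$ has $r$ distinct poles $\blam$, then $Q(\blam)[H-\Hh]=0$
	and $\Hh$ satisfies the Meier-Luenberger conditions.
\end{theorem}

This contains the theorem recalled in subsection~\ref{sec:existing:hm}.
There the appended points are distinct and have $-\ol{\lambda_1}\in\C_+$ as a limit point,
so the interpolation points accumulate in $\C_+$.

\subsection{Proof of Theorem~\ref{thm:main}}
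Besides Lemma~\ref{lem:dense}, we need to know that the poles of the limit come from poles of the iterates.
We use Hurwitz's theorem in the following form~\cite[Chap.~VII, \S2]{Con78}.
Suppose analytic functions $f_\ell$ converge locally uniformly on a domain to $f\not\equiv0$,
and $f$ vanishes to order exactly $m\ge0$ at $a$.
Then every sufficiently small disk about $a$ contains exactly $m$ zeros of $f_\ell$,
counted with multiplicity, once $\ell$ is large.

\begin{lemma}\label{lem:poles}
	Suppose $F_\ell\in\Rr$ and $F_\ell\to F$ in $\Htwo$.
	Then $F$ is rational, and there is a subsequence along which
	every pole of $F$ is a limit of poles of $F_\ell$.
\end{lemma}
\begin{proof}
Write $F_\ell=p_\ell/q_\ell$ in lowest terms,
scaled so that the coefficients of $p_\ell$ and $q_\ell$ together form a unit vector in $\C^{2r+1}$.
Along a subsequence these coefficients converge to those of polynomials $p$ and $q$, not both zero.
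Letting $\ell\to\infty$ in $p_\ell=q_\ell F_\ell$ gives $p=qF$ on $\C_+$.
Thus $q\not\equiv0$ and $F=p/q$.
Every pole of $F$ is a root of $q$,
so by Hurwitz's theorem it is a limit of roots of $q_\ell$, which are poles of $F_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the projected and true residuals
\[
	E_\ell:=P(\bmu^\ell)[H-\Hh^\ell]
	\qquad\text{and}\qquad
	E:=H-\Hh.
\]
By Lemma~\ref{lem:dense}, $E_\ell\to E$ in $\Htwo$.
By Lemma~\ref{lem:poles}, $\Hh$ is rational,
and for any pole $\lambda$ of $\Hh$ there are, along a subsequence,
poles $\lambda_\ell$ of $\Hh^\ell$ with $\lambda_\ell\to\lambda$.
By~\eqref{eq:stat} and~\eqref{eq:zeros},
\[
	E_\ell(-\ol{\lambda_\ell})=E_\ell'(-\ol{\lambda_\ell})=0.
\]
As $-\ol\lambda\in\C_+$, we may apply~\eqref{eq:values}
to obtain $E(-\ol\lambda)=E'(-\ol\lambda)=0$, which is~\eqref{eq:ML}.
The last claim follows from~\eqref{eq:zeros}.
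\end{proof}

This completes the proof of the main theorem.
The remainder of the paper gives consequences and complements.

\subsection{Choice of Interpolation Points}
The rule proposed in~\cite[subsec.~5.1]{HM20} appends the mirror image of one pole of the current iterate.
To apply their theorem, the authors add the proviso that no pole is neglected asymptotically.
This proviso can be dropped.

\begin{corollary}\label{cor:select}
	Let $H\in\Htwo$ and let the vectors $\bmu^\ell$ be nested.
	Suppose $\Hh^\ell\in\Rr$ satisfies~\eqref{eq:stat} for each $\ell$
	and converges in $\Htwo$ to a limit $\Hh$ with $r$ distinct poles.
	If each $\bmu^{\ell+1}$ has an entry that is not in $\bmu^\ell$
	and is the mirror image of a pole of $\Hh^\ell$,
	then $\Hh$ satisfies the Meier-Luenberger conditions.
\end{corollary}
\begin{proof}
Along the subsequence of Lemma~\ref{lem:poles},
each of the $r$ poles of $\Hh$ is a limit of poles of $\Hh^\ell$.
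As $\Hh^\ell$ has at most $r$ poles, this accounts for all of them once $\ell$ is large.
The new mirrored poles appended at these steps are therefore infinitely many distinct points
in a compact subset of $\C_+$.
They have an accumulation point there, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The Exact Sampling Condition}
Lemma~\ref{lem:dense} uses the accumulation point only to show that
no nonzero function in $\Htwo$ vanishes at all the interpolation points.
Theorem~\ref{thm:main} thus holds, with the same proof, under this weaker assumption.
By Blaschke's theorem~\cite[Chap.~8]{Hof62}, the assumption is equivalent to
\begin{equation}\label{eq:blaschke}
	\sum_{\mu}\frac{\Real\mu}{1+|\mu|^2}=\infty,
\end{equation}
where the sum runs over the distinct interpolation points.

If~\eqref{eq:blaschke} fails, then the conclusion fails for some $H$.
Indeed, let $G\in\Htwo$ be nonzero and vanish at every interpolation point.
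Choose distinct $\lambda_1,\ldots,\lambda_r\in\C_-$ with $G(-\ol{\lambda_1})\ne0$, and set
\[
	\Hh(z):=\sum_{k=1}^r\frac{1}{z-\lambda_k},
	\qquad
	H:=\Hh+G.
\]
As $P(\bmu^\ell)G=0$, the constant sequence $\Hh^\ell=\Hh$
globally minimizes every projected problem and satisfies~\eqref{eq:stat}.
Yet $H(-\ol{\lambda_1})\ne\Hh(-\ol{\lambda_1})$.

\subsection{Higher Order Poles}
At a pole of order $m>1$, the equations~\eqref{eq:ML} are only part of the first order conditions.
The full conditions require the residual to vanish to order $2m$ at the mirrored pole;
see~\cite{DGA10} and~\cite[Thm.~2.2]{LKD26}.
These also pass to the limit.
In the setting of Theorem~\ref{thm:main},
suppose that for each pole of $\Hh^\ell$, of order $j$ say,
$E_\ell$ vanishes to order at least $2j$ at its mirror image.
A pole $\lambda$ of $\Hh$ of order $m$ is a root of multiplicity at least $m$
of the polynomial $q$ in the proof of Lemma~\ref{lem:poles}.
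Along the subsequence, any small disk about $\lambda$ thus eventually contains at least $m$ poles of $\Hh^\ell$,
and its mirror image contains at least $2m$ zeros of $E_\ell$, both counted with multiplicity.
By Hurwitz's theorem, either $E\equiv0$ or $E$ vanishes to order at least $2m$ at $-\ol\lambda$.

\section{Subspace Angles: Two Points per Pole}
Although Theorem~\ref{thm:main} no longer depends on it,
the angle estimate~\cite[Thm.~4.2]{HM20} is useful in its own right
because it applies after finitely many steps.
When $\dim\mathcal{V}(\bmu)\ge\dim\mathcal{T}(\blam)$,
the largest angle between these subspaces satisfies
\begin{equation}\label{eq:sin}
	\sin\phi_{\max}(\mathcal{T}(\blam),\mathcal{V}(\bmu))
	=\max_{0\ne T\in\mathcal{T}(\blam)}\frac{\|T-P(\bmu)T\|}{\|T\|}.
\end{equation}
The original estimate bounds this by $C\epsilon$, with $C$ independent of $\epsilon$,
when each mirrored pole has three interpolation points of its own within distance $\epsilon$.
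The following theorem includes that statement.

\begin{theorem}\label{thm:angle}
	Let $\blam\in\C_-^r$ have distinct entries and set $\alpha:=\min_k|\Real\lambda_k|$.
	Suppose $\bmu\in\C_+^n$ has $2r$ distinct entries $\mu_{k,t}$,
	$1\le k\le r$, $t\in\{1,2\}$, with $|\mu_{k,t}+\ol{\lambda_k}|\le\epsilon$. Then
	\[
		\sin\phi_{\max}(\mathcal{T}(\blam),\mathcal{V}(\bmu))\le\frac{3r}{\alpha}\,\epsilon.
	\]
\end{theorem}

The constant does not depend on the separation between the poles.
We prove this theorem in Appendix~\ref{sec:appendix}.

\section{Conclusion}
We have shown that the limit theorem for the Projected $\Htwo$ method
follows from the density of the sampled kernels and the persistence of double zeros.
For a convergent sequence of stationary iterates,
the location of the interpolation points matters only through~\eqref{eq:blaschke}.
Points near the mirrored poles remain valuable after finitely many steps,
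as Theorem~\ref{thm:angle} quantifies.
We have not addressed when the iterates converge.

\appendix
\section{Proof of Theorem~\ref{thm:angle}}\label{sec:appendix}
We may assume $\epsilon\le\alpha/(3r)$, as otherwise the bound exceeds one.
Define the polynomials of degree $2r$
\[
	d(z):=\prod_{k=1}^r(z-\lambda_k)^2,
	\qquad
	w(z):=\prod_{k=1}^r\prod_{t=1}^2(z+\ol{\mu_{k,t}}).
\]
Every nonzero $T\in\mathcal{T}(\blam)$ has the form $p/d$ with $\deg p<2r$.
As the roots of $w$ are simple, partial fractions show that $U:=p/w$ lies in $\mathcal{V}(\bmu)$.
Moreover,
\[
	\frac{T(z)}{U(z)}=\frac{w(z)}{d(z)}
	=\prod_{k=1}^r\prod_{t=1}^2\left(1+\frac{\ol{\mu_{k,t}}+\lambda_k}{z-\lambda_k}\right).
\]
On the imaginary axis each fraction inside the product has modulus at most $\epsilon/\alpha$.
Expanding the product gives, on that axis,
\[
	\left|\frac wd-1\right|
	\le\left(1+\frac\epsilon\alpha\right)^{2r}-1
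	\le e^{2r\epsilon/\alpha}-1
	\le\frac{3r\epsilon}{\alpha}.
\]
The last step uses $e^x-1\le 3x/2$ on $[0,2/3]$, which follows from convexity and $e^{2/3}<2$.
Hence $\|T-U\|\le(3r\epsilon/\alpha)\|U\|$.
The sine of the angle between two lines is symmetric in the two lines, so
\[
	\frac{\|T-P(\bmu)T\|}{\|T\|}
	\le\min_{c\in\C}\frac{\|T-cU\|}{\|T\|}
	=\min_{c\in\C}\frac{\|U-cT\|}{\|U\|}
	\le\frac{\|U-T\|}{\|U\|}
	\le\frac{3r\epsilon}{\alpha}.
\]
Maximizing over $T$ in~\eqref{eq:sin} proves the theorem. \qed

\end{document}
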